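\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CP}{\textsf{Closest Pair}}
\newcommand{\CPD}{\textsf{Closest Pair Decision}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathit{MM}}
\newcommand{\DP}{\mathit{DP}}
\newcommand{\tO}{\tilde{O}}

\title{High-Dimensional Closest Pair under $L_\infty$:\\
Faster Algorithms on the Unit-Cost Real RAM\\ and for Inputs with Few Near-Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact $L_\infty$ \CP{} problem for $n$ points in $\R^d$, where
$d=n^r$ for a constant $r>0$. Gold and Sharir solved it deterministically with
$O(\log n)$ dominance products on $2n$ points. For $d=n$, the current matrix
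multiplication bounds make this an $O(n^{2.5886})$-time algorithm.

We show that $O(\log n)$ dominance products on $O(n/\sqrt{\log n})$ points
suffice. From this we derive a deterministic, strongly polynomial algorithm
that runs in $O((n^2+nd)\log n)$ time on the unit-cost real RAM, without
multiplication or rounding of reals. For $d\ge n$ this is within a logarithmic
factor of the input size. The bound relies on adding $O(n\log n)$-bit integers
at unit cost.

When integers are limited to $O(\log n)$ bits, we do not improve the worst-case
exponent. In that model we give an exact algorithm that is polynomially faster
when few pairs are nearly closest. For $d=n$, it takes $n^{9/4+o(1)}$ expected
time on arbitrary points of $[0,1]^d$ whose coordinates are perturbed by
independent Gaussians of standard deviation $1/\mathrm{polylog}(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

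Proximity problems are as old as computational geometry itself, and the most
basic of them asks for the two closest points of a finite set. We measure
distances in the $L_\infty$ metric, $\|p-q\|_\infty=\max_k|p[k]-q[k]|$, and
consider the following two problems.
\begin{description}
\item[\CP:] The input is a set $S$ of $n$ points in $\R^d$. Report two points
of $S$ whose distance $\delta_0$ is smallest.
\item[\CPD:] The input is $S$ and a number $t$. Decide whether $\delta_0\le t$.
\end{description}

In fixed dimension, divide-and-conquer takes $O(n\log n)$ time~\cite{BS76}.
Rabin's randomized algorithm, which uses the floor function, takes linear
expected time~\cite{Rabin76}. Both bounds hide factors that grow exponentially
with $d$. When $d$ is a power of $n$, the bound to beat is therefore the
$O(n^2d)$ cost of inspecting every pair.

Indyk, Lewenstein, Lipsky and Porat~\cite{ILLP04} beat it for $d=n$ with a
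weakly polynomial algorithm. Gold and Sharir~\cite{GS17}, whose work is the
closest to ours, obtained a strongly polynomial one by a reduction to the
following problem.
\begin{description}
\item[Dominance Product:] The input is a sequence $p_1,\dots,p_n$ of points in
$\R^d$. For all $i,j$, output the number $D[i,j]$ of coordinates $k$ with
$p_i[k]\le p_j[k]$.
\end{description}
If this problem takes $\DP(n,d)$ time, then their deterministic algorithm takes
$O(\DP(n,d)\log n)$ time. With Chan's optimization technique~\cite{Chan99} they
also obtain $O(\DP(n,d))$ expected time. They point out that $O(nd\log n)$
comparisons suffice for the decision problem. For $d=n$ this equals the
$O(n^2\log n)$ running time that Bentley and Shamos conjectured for the
Euclidean metric.

Dominance products are computed by a method of
Matou\v{s}ek~\cite{Matousek91}, refined by Yuster~\cite{Yuster09}, which
balances a rectangular matrix product against a direct enumeration. Later
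progress has come from faster matrix multiplication, most recently the bound
$\omega\le 9/4$~\cite{OpenAI26} and its rectangular
version~\cite{Uznanski26,ABZ26}. For $d=n$, Yuster's balance now gives the
exponent
\[
\rho=\frac{13-\sqrt7}{4}=2.58856\ldots;
\]
see~\cite[Section~7]{Uznanski26}. This is the best published exponent that we
know for $L_\infty$ \CP. Under the Orthogonal Vectors hypothesis, the problem
has no truly subquadratic algorithm~\cite{DKL19}.

We revisit both halves of the Gold--Sharir algorithm. In the search for
$\delta_0$, we test each threshold on a small part of the input only. For the
test itself we give two replacements. One uses long additions in place of
matrix multiplication. The other is an approximate test, followed by an exact
check of the pairs that pass it.

\subsection{Preliminaries}\label{sec:pre}

Throughout, $S=\{p_1,\dots,p_n\}$ consists of distinct points, $d=n^r$ for a
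fixed $r>0$, and $n$ is sufficiently large. The notation $\tO(\cdot)$ suppresses
factors polylogarithmic in $n$. We take $\DP(n,d)$ to be nondecreasing in $n$
and at least $n^2+nd$.

\subparagraph*{Models of computation.}
Both of our models have the usual $O(\log n)$-bit words for indices and
counters.
\begin{itemize}
\item On the \emph{unit-cost real RAM}~\cite{PS85}, a register holds any real
number and each arithmetic operation costs one step. We use only additions,
subtractions, comparisons and the constants $0$ and $1$.
\item In the \emph{short-word model}, the input is accessed only by testing the
sign of a linear form in $O(1)$ input coordinates, with $O(\log n)$-bit integer
coefficients. All other work is done on $O(\log n)$-bit words.
\end{itemize}
Gold and Sharir refer to the real RAM, but their algorithms also run in the
short-word model. Restrictions of this kind are customary in fine-grained
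complexity, because they exclude arithmetic on very long numbers;
see~\cite{CVX22}.

\subparagraph*{Matrix multiplication.}
Let $\MM(n,m)\ge n^2+nm$ be the time needed, with short words, for the Boolean
product of an $n\times m$ matrix and an $m\times n$ matrix. Splitting the inner
dimension shows that $\MM(n,cm)=O(c\cdot\MM(n,m))$ for $c\ge1$. We have
$\MM(n,n^s)\le n^{\omega(1,s,1)+o(1)}$, where,
by~\cite[Corollary~1.2]{Uznanski26},
\begin{equation}\label{eq:omega}
\omega(1,s,1)\le
\begin{cases}
2 & \text{if } 0\le s\le 1/2,\\[2pt]
1+s+\frac1{4s} & \text{if } s\ge 1/2.
\end{cases}
\end{equation}

\subsection{Our Results}\label{sec:results}

\begin{theorem}\label{thm:real}
On the unit-cost real RAM, $L_\infty$ \CP{} has a deterministic algorithm with
running time $O((n^2+nd)\log n)$. Every number that it computes is either a
signed sum of $O(1)$ input coordinates or an integer of $O(n\log n)$ bits.
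\end{theorem}

The algorithm is thus strongly polynomial, like that of~\cite{GS17}. For $d=n$
it lowers the number of operations from $n^{\rho+o(1)}$ to $O(n^2\log n)$, which
is the Bentley--Shamos bound for the $L_\infty$ metric. The gain lies in the
operation count and does not carry over to bit complexity. It comes from the
folklore idea of packing many counters into one number. A further logarithmic
factor is saved by the following reduction, which holds in both models.

\begin{theorem}\label{thm:reduction}
In either model, given any deterministic dominance product algorithm with
running time $\DP$, one can solve $L_\infty$ \CP{} deterministically in time
\[
O\Bigl(\Bigl(\DP\bigl(4\bigl\lceil n/\sqrt{\log_2 n}\,\bigr\rceil,\,d\bigr)
+nd\Bigr)\log n\Bigr).
\]
\end{theorem}

For a bound of the form $\DP(n,d)=n^ad^b$, the first term is
$O(\DP(n,d)\log^{1-a/2}n)$. For example, with the bound $n^{1.73}d^{0.931}$ used
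in~\cite{GS17} around $d=n$, the overhead falls from $\log n$ to
$\log^{0.135}n$. This saving does not change any exponent.

With short words we obtain polynomial savings under conditions on the input.
Let $N(\varepsilon)$ be the number of pairs of $S$ at distance at most
$(1+\varepsilon)\delta_0$.

\begin{theorem}\label{thm:ties}
In the short-word model, $L_\infty$ \CP{} has an exact deterministic algorithm
with running time
\[
\tO\Bigl(\,\min_{g=1,2,\dots}\bigl\{\MM(n,dg)+d\cdot N(1/g)\bigr\}\Bigr).
\]
If all coordinates are integers in $[-M,M]$, the problem can be solved
deterministically in $\tO(\MM(n,dM))$ time, however many ties there are.
\end{theorem}

For $d=n$, the first bound is $n^{9/4+o(1)}$ whenever
$N(\varepsilon)\le n^{5/4}$ for some $\varepsilon=n^{-o(1)}$. The integer bound
is elementary. It moves the factor $M$ in the bound $\tO(Mn^{\omega(1,r,1)})$
of~\cite{GS17} into the inner dimension, where it is cheaper. We then show that
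a little noise makes near-ties rare. This gives a smoothed bound in the sense of
Spielman and Teng~\cite{ST04}.

\begin{theorem}\label{thm:smoothed}
Let $0<\sigma\le1$. Take any $n$ points of $[0,1]^d$, and form $S$ by adding an
independent Gaussian of mean $0$ and standard deviation $\sigma$ to every
coordinate of every point. Then the first algorithm of Theorem~\ref{thm:ties}
finds the closest pair of $S$ in $\tO(\MM(n,\lceil d/\sigma\rceil))$ expected
time.
\end{theorem}

For $d=n$ and $\sigma=n^{-\mu}$, the exponent given by~\eqref{eq:omega} is
$2+\mu+\frac1{4(1+\mu)}$. This is below $\rho$ for every
$0\le\mu<(\sqrt7-1)/4\approx0.411$. For $\sigma=n^{-o(1)}$ the time is
$n^{2+o(1)}$ up to $d=n^{1/2}$, whereas the Matou\v{s}ek--Yuster balance gives
this only up to $d=n^{1/4}$.

We fall short in one respect: for \emph{worst-case inputs in the short-word
model}, none of our results lowers the exponent $\rho$.

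\section{$L_\infty$ Closest Pair}\label{sec:closest}

We start from the decision procedure of Gold and Sharir.

\begin{lemma}[\cite{GS17}]\label{lem:decision}
Let $Q\subseteq S$ and $t\ge0$. The pairs of $Q$ at distance at most $t$ can be
listed by computing one dominance product on $2|Q|$ points, with
$O(|Q|^2+|Q|d)$ further work.
\end{lemma}

\begin{proof}
For each $p\in Q$, take $p$ and its translate $p^+=p+(t,\dots,t)$. Then
$\|p-q\|_\infty\le t$ exactly when $p\le q^+$ and $q\le p^+$ hold in all
coordinates, that is, when the two corresponding entries of the dominance
product equal $d$.
\end{proof}

\subsection{Solving the Optimization Problem}\label{sec:opt}

We first sort $S$ by each coordinate, in $O(nd\log n)$ total time. Call the
numbers $|p_i[k]-p_j[k]|$, for $i<j$ and $1\le k\le d$, the \emph{candidates},
and count them with multiplicity. Every distance between two points of $S$ is a
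positive candidate. We split the candidates by the weighted median method of
Johnson and Mizoguchi~\cite{JM78}; a similar step appears in~\cite{GS17}.

\begin{lemma}\label{lem:pivot}
Given $0\le L<H$, in $O(nd)$ time we can either determine that the open interval
$(L,H)$ contains no candidate, or find a candidate $t\in(L,H)$ such that each of
$(L,t)$ and $(t,H)$ contains at most $3/4$ of the candidates in $(L,H)$.
\end{lemma}

\begin{proof}
Let $x_1\le\dots\le x_n$ be the values in one coordinate. For each $i$, the
indices $j>i$ with $L<x_j-x_i<H$ form a contiguous range. Its two boundaries are
monotone in $i$, so one scan finds all $n$ ranges. Do this in every coordinate.
If all ranges are empty, we are done.

Otherwise, take the median difference of each nonempty range, weighted by the
length of the range. Let $t$ be a weighted median of these at most $nd$ numbers,
found in linear time. The ranges whose median is at most $t$ carry at least half
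of the weight, and in each of them at least half of the differences are at most
$t$. So at least a quarter of the candidates in $(L,H)$ are at most $t$.
Symmetrically, at least a quarter are at least $t$.
\end{proof}

Lemma~\ref{lem:pivot} defines an implicit \emph{search tree} whose nodes are
half-open intervals. The root is $(0,W]$, where $W$ is the largest candidate. If
$(L,H)$ contains a candidate, the node $(L,H]$ has the children $(L,t]$ and
$(t,H]$, where the \emph{pivot} $t$ is given by the lemma. Otherwise the node is
\emph{terminal}, and for convenience we give it a single child, a copy of
itself. There are fewer than $n^2d$ candidates, so all nodes of depth at least
$h$ are terminal, for some $h=O(\log n)$. A candidate that lies in a terminal
node $(L,H]$ equals $H$.

Suppose that we want the minimum of $m$ unknown values, and can compare only one
of them at a time with a threshold. A plain descent in the tree makes $mh$
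comparisons. Gao, Guibas, Kirkpatrick, Laaser and Saxe~\cite{GGKLS93} showed
that extrema over a finite universe can be found with a number of unary tests
that is \emph{additive} in $m$ and in the logarithm of the universe size. We
prove the version of their result that we need for our implicit tree.

\begin{lemma}\label{lem:search}
Let $v_1,\dots,v_m$ be unknown positive candidates. Their minimum $v$ can be
found with $O(m+h)$ probes of the form ``is $v_i\le t$?'', with $O(m+h)$ pivot
computations, and with $O(m+h)$ additional time.
\end{lemma}

\begin{proof}
We work in phases. A phase starts with a node $I_0$ that contains $v$, and with
a set $U$ of indices that contains every $i$ with $v_i=v$. Initially $I_0$ is
the root and $U=\{1,\dots,m\}$. If $I_0$ is terminal, we return its right
endpoint instead of starting the phase.

During the phase we keep a stack $(i_1,I_1),\dots,(i_s,I_s)$, initially empty,
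in which $I_q$ is a child of $I_{q-1}$ and $v_{i_q}\in I_q$ for every $q$. Write
$(L,H]$ for the current interval $I_s$, which is $I_0$ when the stack is empty.
We always have $v\le H$.

To \emph{clear} an index $i$, repeat the following as long as the stack is
nonempty and $v_i\le L$: pop the top entry and discard its index. A discarded
index has value greater than $L\ge v_i$, so it does not attain the minimum.
When the clearing ends we have $v_i>L$. This holds also when the stack has
become empty, since $v_i\ge v$ and $v\in I_0$.

The phase consists of two passes.
\begin{enumerate}
\item Process each $i\in U$ in turn. First clear $i$. If $v_i>H$, discard $i$,
which is safe because $v\le H$. Otherwise $v_i\in I_s$. Find the child of $I_s$
that contains $v_i$, using one pivot computation and at most one probe, and push
it together with $i$.
\item Go over the stack from bottom to top, and clear each index that is still
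on the stack when its turn comes.
\end{enumerate}

An index attaining the minimum is never discarded, so the final stack has size
$s\ge1$. The intervals on the stack are nested, so popping never increases $L$.
Hence, after the second pass, every surviving index $i$ satisfies $v_i>L$, and
therefore $v\in I_s$. The next phase starts with $I_s$ and the $s$ surviving
indices.

Within a phase, each index is cleared at most twice and is pushed and popped at
most once. The phase thus costs $O(|U|)$ probes and pivot computations. In every
phase but the first, $|U|$ equals the depth gained in the preceding phase. The
last phase starts at a nonterminal node, whose depth is less than $h$. So the
sizes $|U|$ sum to at most $m+h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Split $S$ into $u=\lceil\sqrt{\log_2n}\,\rceil$ nonempty groups of at most
$\lceil n/u\rceil$ points each. Let $Q_1,\dots,Q_m$ be the unions of two
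different groups, so that $m=\binom u2=O(\log n)$. Let $v_i$ be the smallest
distance within $Q_i$. Every pair of points lies in some $Q_i$, so
$\delta_0=\min_iv_i$.

By Lemma~\ref{lem:decision}, a probe is answered by one dominance product on at
most $4\lceil n/u\rceil$ points. Lemma~\ref{lem:search} finds $\delta_0$ with
$O(\log n)$ probes and $O(\log n)$ pivot computations, the latter costing
$O(nd)$ each. Applying Lemma~\ref{lem:decision} once more to each $Q_i$, with
$t=\delta_0$, produces a closest pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Run the preceding algorithm. A probe involves $n'=O(n/\sqrt{\log n})$ points,
namely those of $Q_i$ and their translates. We obtain their order in each
coordinate by extracting $Q_i$ from the presorted list and merging the result
with its translate. This takes $O(nd)$ time over all coordinates.

By Lemma~\ref{lem:packing} in Section~\ref{sec:dominance}, the dominance product
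then takes $O(n'd+n'^2\log(d+1))$ time and uses integers of $O(n\log n)$ bits.
Since $\log(d+1)=O(\log n)$, a probe costs $O(nd+n^2)$. There are $O(\log n)$
probes, and the sorting and the pivot computations cost $O(nd\log n)$.
\end{proof}

\section{$L_\infty$ Closest Pair with Few Near-Ties}\label{sec:ties}

In this section we work in the short-word model. Rounding the input and
multiplying matrices is the standard route to approximate distances; see, e.g.,
Zwick~\cite{Zwick02}. We need a deterministic form of it whose cost does not
depend on the spread of the coordinates.

\begin{lemma}\label{lem:filter}
Given $t>0$ and a positive integer $g=O(n)$, in $\tO(\MM(n,dg))$ time we can
compute a set $P_g(t)$ of pairs of distinct points of $S$ that contains every
pair at distance at most $t$, and contains only pairs at distance less than
$(1+2/g)t$.
\end{lemma}

\begin{proof}
Fix a coordinate and consider the $n$ values in it. Let $s_1$ be the smallest
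value, and let $s_{c+1}$ be the smallest value exceeding $s_c+t$, as long as
there is one. \emph{Cell} $c$ consists of the values in $[s_c,s_c+t]$. For a
value $x$ in cell $c$, put
\[
\alpha(x)=\min\Bigl\{g+1,\Bigl\lfloor\frac{g(s_{c+1}-x)}{t}\Bigr\rfloor\Bigr\},
\qquad
\beta(x)=\Bigl\lfloor\frac{g(x-s_c)}{t}\Bigr\rfloor,
\]
with $\alpha(x)=g+1$ in the last cell. These are integers between $0$ and $g+1$,
and we find them by binary search. In our applications $t$ is a candidate times
a ratio of two $O(\log n)$-bit integers, so the model permits the comparisons
involved.

Say that an ordered pair $(x,y)$ of values, lying in cells $c$ and $c'$
respectively, is \emph{flagged} if
\begin{enumerate}
\item[(a)] $|c-c'|\ge2$, or
\item[(b)] $c'\equiv c+1\pmod3$ and $\alpha(x)+\beta(y)>g$.
\end{enumerate}

A flagged pair satisfies $|x-y|>t$. In case (a), say with $c'\ge c+2$, this
follows from $x<s_{c+1}$ and $y\ge s_{c+2}>s_{c+1}+t$. If (b) holds and (a) does
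not, then $c'=c+1$, and
\[
y-x=(s_{c+1}-x)+(y-s_{c+1})\ge\bigl(\alpha(x)+\beta(y)\bigr)\frac tg>t.
\]
Conversely, suppose that $x\le y$ and $(x,y)$ is not flagged. If $c'=c$, then
$y-x\le t$. Otherwise $c'=c+1$ and $\alpha(x)+\beta(y)\le g$. In particular
$\alpha(x)$ is not truncated, so
$y-x<(\alpha(x)+\beta(y)+2)t/g\le(1+2/g)t$.

We claim that the flagged pairs form a union of $O(g+\log n)$ Cartesian products
$X\times Y$. For (b), take one product for each choice of $c\bmod3$ and
$\alpha(x)$. For (a), let $e\in\{-1,0,1\}$ satisfy $c'\equiv c+e\pmod3$. Then
(a) holds exactly when $c+e\ne c'$, that is, when these two nonnegative integers
differ in some bit. So we take one product for each choice of $c\bmod3$, of $e$,
of a bit position, and of the value of that bit in $c+e$.

Collect these products over all coordinates. Let $A$ and $B$ be Boolean matrices
with one row per point and one column per product $X\times Y$. The column is the
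indicator vector of $X$ in $A$, and that of $Y$ in $B$. Entry $(i,j)$ of the
Boolean product $AB^T$ is zero exactly when $(p_i[k],p_j[k])$ is unflagged for
every $k$. Let $P_g(t)$ consist of the pairs with $i<j$ for which the entries
$(i,j)$ and $(j,i)$ are both zero. By the two implications above, this set has
the required properties. The matrices have $O(d(g+\log n))$ columns, which gives
the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Fix a positive integer $G=O(n)$, and descend the search tree of
Section~\ref{sec:opt}. At a node with pivot $t$, go right if $P_G(t)$ is empty,
and go left otherwise. By Lemma~\ref{lem:filter}, every node $(L,H]$ that we
visit satisfies $L<\delta_0<(1+2/G)H$. After $O(\log n)$ steps we reach a
terminal node. Since $\delta_0$ is a candidate larger than $L$, we then have
\begin{equation}\label{eq:sandwich}
H\le\delta_0<(1+2/G)H.
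\end{equation}

For the first bound, take $G=8g$ and compute $P_G((1+2/G)H)$.
By~\eqref{eq:sandwich}, this set contains all closest pairs, and each of its
pairs has distance less than
\[
\Bigl(1+\frac1{4g}\Bigr)^2\delta_0\le\Bigl(1+\frac1g\Bigr)\delta_0.
\]
We compute the distances of these pairs directly and return the smallest. The
total time is $\tO(\MM(n,dg)+d\cdot N(1/g))$.

We run this procedure for all powers of two $g\le2n$ in round-robin fashion, and
stop when the first run ends. Rounding $g$ up to a power of two does not
increase $N(1/g)$, and increases $\MM(n,dg)$ by at most a constant factor.
Values $g>n$ need not be tried, because then $\MM(n,dg)\ge n^2d$, while the run
with $g=1$ takes $\tO(n^2d)$ time.

Now let the coordinates be integers in $[-M,M]$. If $M>n$, inspecting all pairs
meets the bound. Otherwise take $G=4M$. Since $H\le2M$, we have
$(1+2/G)H\le H+1$. All candidates are integers, so~\eqref{eq:sandwich} gives
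$\delta_0=H$, and $P_G(H)$ is exactly the set of closest pairs.
\end{proof}

\subsection{Perturbed Inputs}\label{sec:smoothed}

We need to know that the distribution function of a perturbed distance cannot
jump. Nazarov's bound on the Gaussian surface area of
polytopes~\cite{Nazarov03} gives an additive estimate of this kind. The closest
pair lies far in the lower tail, so we prove a multiplicative one. Put
\[
K=\sqrt{2\ln(n^3d)}\ge2,\qquad \eta=\frac1{32e^4K\ln n}.
\]

\begin{lemma}\label{lem:gauss}
Let $\xi_1,\dots,\xi_d$ be independent Gaussians with variance $1$ and arbitrary
means, and let $F(t)=\Pr[\max_k|\xi_k|\le t]$. Then
$F(t+\eta)\le2F(t)+n^{-2}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Put $u=t+\eta$. We may assume that $F(u)\ge n^{-2}$. This forces $u\ge1$, since
an interval of length $2$ has Gaussian measure less than $0.7$, and
$0.7^d<n^{-2}$ for large $n$. Let
\[
a_k=\Pr[\,|\xi_k|\le u\,],\qquad b_k=\Pr[\,t<|\xi_k|\le u\,].
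\]
Then $\prod_ka_k=F(u)$, so $a_k\ge n^{-2}$ for every $k$.

Fix $k$ and let $\mu$ be the mean of $\xi_k$. The number $b_k$ is the total mass
of two intervals of length $\eta\le1/K$, each with an endpoint $z\in\{u,-u\}$.
Let $J$ be one of them.
\begin{itemize}
\item If $|z-\mu|\ge K+1$, then all of $J$ is at distance at least $K$ from
$\mu$. Its mass is therefore at most $e^{-K^2/2}=1/(n^3d)$.
\item Otherwise, every $x\in[z-1/K,z+1/K]$ satisfies $|x-\mu|\le2K$. The
logarithm of the density has slope at most $2K$ in absolute value on this
interval, so the density varies there by a factor of at most $e^4$. Hence the
mass of $J$ is at most $e^4K\eta$ times the mass of either half of the interval.
Since $u\ge1$, one half lies inside $[-u,u]$, and the other lies outside it
apart from the point $z$. So the mass of $J$ is at most
$e^4K\eta\min\{a_k,1-a_k\}$.
\end{itemize}
Adding the two intervals gives
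\[
b_k\le\frac{\min\{a_k,1-a_k\}}{16\ln n}+\frac2{n^3d}.
\]

For $0<a\le1$ we have $\min\{1,(1-a)/a\}\le2\ln(1/a)$. Indeed, for $a\le1/2$ the
right-hand side exceeds $1$, and for $a\ge1/2$ we have
$(1-a)/a\le2(1-a)\le2\ln(1/a)$. Therefore
\[
\sum_k\frac{b_k}{a_k}\le\frac{\ln(1/F(u))}{8\ln n}+\frac2n
\le\frac14+\frac2n\le\frac12.
\]
It follows that $F(t)/F(u)=\prod_k(1-b_k/a_k)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
The perturbed points are distinct with probability one. For $i<j$, the
coordinates of $p_i-p_j$ are independent Gaussians with means in $[-1,1]$ and
standard deviation $s=\sqrt2\,\sigma$. Let
\[
F_{ij}(t)=\Pr[\,\|p_i-p_j\|_\infty\le t\,],\qquad
\Lambda(t)=\sum_{i<j}F_{ij}(t).
\]
Rescaling Lemma~\ref{lem:gauss} by $s$ and summing over the pairs gives
\begin{equation}\label{eq:growth}
\Lambda(t+s\eta)\le2\Lambda(t)+1\qquad\text{for all }t\ge0.
\end{equation}

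The function $\Lambda$ is continuous, and $\Lambda(0)=0$. By a union bound over
the coordinates, $F_{ij}(1+sK)\ge1-2de^{-K^2/2}\ge1/2$. Hence, for large $n$,
there is a number $t^*\le1+sK$ with $\Lambda(t^*)=2n\ln n$.

Classify the pairs $\{i,j\}$ by the residue of $i+j$ modulo $n$. Each of the $n$
classes is a matching, and in some class the numbers $F_{ij}(t^*)$ sum to at
least $2\ln n$. The distances of the pairs in a matching are independent, so
\[
\Pr[\delta_0>t^*]\le e^{-2\ln n}=n^{-2}.
\]

Take $g=\lceil(1+sK)/(s\eta)\rceil=\tO(1/\sigma)$. If $\delta_0\le t^*$, then
$(1+1/g)\delta_0\le t^*+s\eta$. In all cases $N(1/g)\le n^2$. Thus,
by~\eqref{eq:growth},
\[
\mathbb{E}\,N(1/g)\le\Lambda(t^*+s\eta)+n^2\Pr[\delta_0>t^*]\le4n\ln n+2.
\]
By Theorem~\ref{thm:ties}, the expected running time is
$\tO(\MM(n,dg)+nd)=\tO(\MM(n,\lceil d/\sigma\rceil))$.
\end{proof}

\section{Dominance Products}\label{sec:dominance}

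It remains to supply the dominance product algorithm used in
Theorem~\ref{thm:real}. We claim no novelty for its ingredients. The power of
unit-cost operations on long numbers goes back to Pratt and
Stockmeyer~\cite{PS76} and, for matrix problems, to Yuval~\cite{Yuval76}; see
also the discussion of real RAM models in~\cite{CVX22}. Representing the
suffixes of each sorted coordinate by bit vectors is familiar from skyline
computation~\cite{TEO01}. For dominance counts, additions and comparisons turn
out to be enough. Every digit of the packed result is part of the output, so we
can afford to extract the digits bit by bit, with no floor function.

\begin{lemma}\label{lem:packing}
On the unit-cost real RAM, given $n$ points in $\R^d$ together with their sorted
order in each coordinate, we can compute their dominance product in
$O(nd+n^2\log(d+1))$ time. Besides comparisons of coordinates, the algorithm
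uses additions, subtractions and comparisons of integers with $O(n\log(d+1))$
bits.
\end{lemma}

\begin{proof}
Let $w=\lceil\log_2(d+1)\rceil$. By repeated doubling, tabulate $2^e$ for
$0\le e<nw$. Give the point $p_j$ the weight $W_j=2^{(j-1)w}$, and initialize
$R_1=\dots=R_n=0$.

For each coordinate $k$, scan the points in decreasing order of that coordinate,
one block of equal values at a time, and keep a running sum that starts at zero.
At each block, first add the weights of all its points to the running sum. Then
add the running sum to $R_i$ for each point $p_i$ of the block. This adds to
$R_i$ the total weight of the points $p_j$ with $p_i[k]\le p_j[k]$. After
$O(nd)$ steps in all, we have
\[
R_i=\sum_{j=1}^nD[i,j]\,2^{(j-1)w}\qquad\text{for every }i.
\]

Since $D[i,j]\le d<2^w$, the entries of row $i$ are the digits of $R_i$ in base
$2^w$. To read them, go through $e=nw-1,\dots,0$. If $R_i\ge2^e$, record a $1$
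and subtract $2^e$ from $R_i$; otherwise record a $0$. Each group of $w$ recorded
bits is one entry. This takes $O(nw)$ steps per row.
\end{proof}

Including the cost of sorting, we obtain the following bound.

\begin{corollary}
On the unit-cost real RAM, the dominance product of $n$ points in dimension
$d=n^r$ can be computed in $O((n^2+nd)\log n)$ time.
\end{corollary}

\end{document}
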